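\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of the inapproximability of sufficient reasons for decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of Kozachinskiy's theorem that the size of a smallest $\delta$-sufficient reason under a decision tree is hard to approximate. A small change in the proof also weakens the complexity assumption to $P\neq NP$.
\end{abstract}

\section{Introduction}

One way to explain a decision of a classifier is to name a few features of the input that account for it. Let the classifier be a function $\mathcal{M}\colon\{0,1\}^n\to\{0,1\}$, and let $x\in\{0,1\}^n$. Keep the coordinates of $x$ that belong to a set $S\subseteq\{1,\ldots,n\}$, and replace the others by independent uniform bits. If $\mathcal{M}$ retains the value $\mathcal{M}(x)$ with probability at least $\delta$, then $S$ is a \emph{$\delta$-sufficient reason} for $x$ under $\mathcal{M}$~\cite{waldchen}. For $\delta=1$, these are the sufficient reasons of~\cite{shih}.

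Finding a smallest reason is NP-hard already for decision trees. This is due to Barcel\'o et al.~\cite{barcelo} for $\delta=1$ and to Arenas et al.~\cite{arenas} for each fixed $\delta\in(0,1)$. For Boolean circuits, W\"aldchen et al.~\cite{waldchen} ruled out even very crude approximation. Kozachinskiy~\cite{koz} extended their result to decision trees, as follows.

\begin{theorem}[\cite{koz}]
\label{main}
Suppose that SAT has no quasi-polynomial-time algorithm, and fix any $\varepsilon>0$. Then no polynomial-time algorithm, receiving a decision tree $T$ over $n$ variables and a vector $x\in\{0,1\}^n$, can tell these two cases apart:
\begin{itemize}
\item some $(1-\varepsilon)$-sufficient reason for $x$ under $T$ has size at most $n^\varepsilon$;
\item every $\varepsilon$-sufficient reason for $x$ under $T$ has size at least $n-n^\varepsilon$.
\end{itemize}
\end{theorem}

The only earlier proof that we know is the one in~\cite{koz}. It starts from a PCP-based result of Guruswami and Trevisan~\cite{gt} on the 1-in-$k$ exact hitting set problem. A case analysis of a clause gadget and an estimate of the bias of majority give a gap of order $1/\sqrt{\log s}$ for instances of size $s$. This gap is then amplified by taking a threshold of $O(\log s)$ copies of the tree and applying Hoeffding's inequality.

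Our proof needs none of these steps. The tree runs an arbitrary PCP verifier once, using conjunctions as proof bits and parities as random bits. The analysis consists of a union bound and the fact that a parity involving an independent uniform bit is uniform. The only result we use without proof is the basic PCP theorem, on which~\cite{koz} relies as well, through~\cite{gt}.

Changing the way the random bits are produced makes our reduction polynomial-time.

\begin{theorem}
\label{np}
The conclusion of Theorem~\ref{main} holds under the assumption $P\neq NP$.
\end{theorem}

Theorem~\ref{main} is sometimes quoted as an NP-hardness result (see, e.g., \cite{koriche}). However, the reduction in~\cite{koz} takes time $s^{O(\log s)}$, and we know of no earlier proof of Theorem~\ref{np}.

Section~\ref{prelim} fixes notation and states the PCP theorem. Section~\ref{inter} reduces Theorem~\ref{main} to the hardness of an intermediate problem, which is proved in Section~\ref{core}. Section~\ref{poly} proves Theorem~\ref{np} and is not needed for Theorem~\ref{main}.

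\section{Preliminaries}
\label{prelim}

A \emph{decision tree} queries one Boolean variable at each inner node, moves to one of two children according to the answer, and outputs the bit written at the leaf it reaches. A tree of depth $D$ has fewer than $2^{D+1}$ nodes.

Let $T$ be a decision tree over $n$ variables, and let $S$ be a set of these variables. We call the variables outside $S$ \emph{free}. We write $T[S]$ for the probability that $T$ outputs $1$ when the variables in $S$ are fixed to $1$ and the free variables are independent uniform bits. Thus, if $T(1^n)=1$, then $S$ is a $\delta$-sufficient reason for the all-ones vector $1^n$ exactly when $T[S]\ge\delta$.

\begin{proposition}[PCP theorem, \cite{as,almss}]
\label{pcp}
For every $\kappa\in(0,1)$ there are a positive integer $q$ and a polynomial-time algorithm that does the following. Given a CNF $\varphi$ of size $s$, it outputs a test $V_r\colon\{0,1\}^m\to\{0,1\}$ for each $r\in\{0,1\}^l$, where $l=O(\log s)$ and $m=s^{O(1)}$. Each test is given by a list of at most $q$ coordinates that it reads and a truth table. Moreover,
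\begin{itemize}
\item if $\varphi$ is satisfiable, then some $\alpha\in\{0,1\}^m$ has $V_r(\alpha)=1$ for all $r$;
\item if $\varphi$ is unsatisfiable, then every $\pi\in\{0,1\}^m$ has $\Pr_r[V_r(\pi)=1]<\kappa$, where $r$ is uniform in $\{0,1\}^l$.
\end{itemize}
\end{proposition}

The theorem is usually stated with error $1/2$. Running the verifier a constant number of times gives the form above.

\section{Intermediate problem}
\label{inter}

As in~\cite{koz}, we first ignore the size of $S$ and ask only how large $T[S]$ can be.

\begin{theorem}
\label{fix}
Fix $\kappa\in(0,1)$. From a CNF $\varphi$ of size $s$ one can construct, in time $s^{O(\log\log s)}$, a decision tree $T$ over $s^{O(1)}$ variables such that
\begin{itemize}
\item if $\varphi$ is satisfiable, then $T[S]\ge1-\kappa$ for some $S$;
\item if $\varphi$ is unsatisfiable, then $T[S]<\kappa$ for all $S$.
\end{itemize}
\end{theorem}

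Theorem~\ref{main} follows by the padding argument of~\cite{koz}, which we give in full.

\begin{proof}[Theorem~\ref{fix} $\implies$ Theorem~\ref{main}]
Decreasing $\varepsilon$ only shrinks both cases of Theorem~\ref{main}, so we may assume that $\varepsilon=1/k$ for an integer $k\ge3$. Given $\varphi$, take the tree $T(x_1,\ldots,x_n)$ from Theorem~\ref{fix} with $\kappa=\varepsilon/2$. Put $N=(n+k)^k$, so that $N^\varepsilon=n+k$, and let
\[
T_1=T\lor(x_{n+1}\land\ldots\land x_N).
\]
A tree for $T_1$ is obtained by replacing each $0$-leaf of $T$ with a tree of size $O(N)$ for the conjunction. Note that $T_1(1^N)=1$.

If $\varphi$ is satisfiable, then some $S\subseteq\{x_1,\ldots,x_n\}$ has $T_1[S]\ge T[S]\ge1-\varepsilon$, and $|S|\le n\le N^\varepsilon$.

If $\varphi$ is unsatisfiable, take any $S$ with $|S|<N-N^\varepsilon$. More than $n+k$ variables are free, so more than $k$ variables of the conjunction are free. Hence $T_1[S]<\kappa+2^{-k}\le\varepsilon$.

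Thus, a polynomial-time algorithm that tells the two cases apart, applied to $T_1$ and $1^N$, solves SAT in quasi-polynomial time.
\end{proof}

To prove Theorem~\ref{fix}, we let the top of the tree choose a test and the bottom perform it, as is done with clauses in~\cite{arenas,koz}. Each bit read by the tests is a conjunction of several variables, so that fixing variables to $1$ is enough to encode any string, up to a small error. This encoding is due to W\"aldchen et al.~\cite{waldchen}; see also~\cite[Section~3]{koz}.

The obstacle is that $S$ may contain variables from the top of the tree and so bias the choice of the test. We therefore make each bit of $r$ the parity of a block of variables. Parities are a classical defence against bit fixing~\cite{chor}, and Blanc et al.~\cite{blanc} used them as address bits of a decision tree in lower bounds for learning heuristics. The observation we add is that $S$ can bias a parity only by fixing its whole block to $1$, and \emph{the tree can see such a block and reject}.

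\section{Proof of Theorem~\ref{fix}}
\label{core}

\textbf{Construction of $T$.} Apply Proposition~\ref{pcp} to $\varphi$ and $\kappa$, and put
\[
b=\left\lceil\log_2\frac{l+q}{\kappa}\right\rceil=O(\log\log s).
\]
The variables of $T$ form disjoint blocks $Y_1,\ldots,Y_l,X_1,\ldots,X_m$, each of size $b$. An input to $T$ defines strings $r\in\{0,1\}^l$ and $\pi\in\{0,1\}^m$ by
\[
r_i=\bigoplus_{y\in Y_i}y,\qquad \pi_j=\bigwedge_{x\in X_j}x.
\]
The tree first queries all of $Y_1,\ldots,Y_l$. If one of these blocks consists entirely of ones, it outputs $0$. Otherwise, it queries the blocks $X_j$ for the at most $q$ coordinates $j$ that $V_r$ reads, and outputs $V_r(\pi)$.

The depth of $T$ is at most $(l+q)b=O(\log s\cdot\log\log s)$, so $T$ can be written down in time $s^{O(\log\log s)}$.

\medskip
\noindent\textbf{The satisfiable case.} Take $\alpha$ that passes all tests, and let $S$ be the union of the blocks $X_j$ with $\alpha_j=1$. The tree can output $0$ only if some $Y_i$ is all ones, or if $\pi_j\neq\alpha_j$ for some coordinate $j$ that $V_r$ reads. Each $Y_i$ is all ones with probability $2^{-b}$. Conditioned on any value of $r$, the event $\pi_j\ne\alpha_j$ has probability $0$ if $\alpha_j=1$ and $2^{-b}$ if $\alpha_j=0$. By the union bound,
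\[
T[S]\ge1-(l+q)2^{-b}\ge1-\kappa.
\]

\medskip
\noindent\textbf{The unsatisfiable case.} Take any $S$. If it contains a whole block $Y_i$, then $T[S]=0$. Otherwise, every $Y_i$ has a free variable, so $r$ is uniform in $\{0,1\}^l$. It is also independent of $\pi$, which is determined by other variables. Conditioning on $\pi$ and applying Proposition~\ref{pcp}, we get $T[S]\le\Pr[V_r(\pi)=1]<\kappa$. \qed

\section{Proof of Theorem~\ref{np}}
\label{poly}

By the argument of Section~\ref{inter}, it suffices to construct a tree as in Theorem~\ref{fix} in polynomial time. To save depth, we let the parities share variables, as in~\cite{chor,blanc}. The next lemma is the usual analysis of random linear codes on the erasure channel~\cite{elias}, derandomized by the method of conditional expectations.

\begin{lemma}
\label{span}
Fix $\kappa\in(0,1)$. Given $l\ge1$, one can find in time $2^{O(l)}$ vectors $h_1,\ldots,h_d\in\mathbb{F}_2^l$, where $d=O(l)$, with the following property. For uniform $y\in\{0,1\}^d$, the set $\{h_i\mid y_i=0\}$ spans $\mathbb{F}_2^l$ with probability at least $1-\kappa/2$.
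\end{lemma}

\begin{proof}
The set fails to span only if some nonzero $a\in\mathbb{F}_2^l$ is orthogonal to it, which means that $y_i=1$ whenever $\langle a,h_i\rangle=1$. So the probability of failure is at most
\[
W=\sum_{a\neq0}2^{-|\{i\,\mid\,\langle a,h_i\rangle=1\}|}.
\]
We choose the vectors one at a time. For the empty list, $W<2^l$. Appending a uniformly random vector halves each term with probability $1/2$ and otherwise leaves it unchanged. Hence some vector multiplies $W$ by at most $3/4$, and we find one by trying all $2^l$ candidates. Since $(3/4)^3<1/2$, after $d=3(l+\lceil\log_2(2/\kappa)\rceil)$ steps we have $W\le\kappa/2$.
\end{proof}

In the construction of Section~\ref{core}, replace the blocks $Y_i$ by variables $y_1,\ldots,y_d$, and put $r=\sum_i y_ih_i\in\mathbb{F}_2^l$. Let the blocks $X_j$ have size $b=\lceil\log_2(2q/\kappa)\rceil$. The tree queries $y_1,\ldots,y_d$ and outputs $0$ if $\{h_i\mid y_i=0\}$ does not span $\mathbb{F}_2^l$. Otherwise, it computes and outputs $V_r(\pi)$ as before. Its depth is at most $d+qb=O(\log s)$, so it can be constructed in polynomial time.

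If $\varphi$ is satisfiable, choose $S$ as in Section~\ref{core}. All the $y_i$ are free, so Lemma~\ref{span} and the union bound give $T[S]\ge1-\kappa/2-q2^{-b}\ge1-\kappa$.

If $\varphi$ is unsatisfiable, take any $S$ and consider the vectors $h_i$ for which $y_i$ is free. If they do not span $\mathbb{F}_2^l$, then $T[S]=0$, because only free variables can equal $0$. If they do, then $r$ is the image of the free variables $y_i$ under a surjective affine map. So $r$ is uniform and independent of $\pi$, and again $T[S]\le\Pr[V_r(\pi)=1]<\kappa$. \qed

\begin{thebibliography}{99}

\bibitem{arenas}
{\sc Arenas, M., Barcel\'o, P., Romero~Orth, M., and Subercaseaux, B.}
\newblock On computing probabilistic explanations for decision trees.
\newblock {\em Advances in Neural Information Processing Systems 35\/} (2022), 28695--28707.

\bibitem{almss}
{\sc Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M.}
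\newblock Proof verification and the hardness of approximation problems.
\newblock {\em Journal of the ACM 45}, 3 (1998), 501--555.

\bibitem{as}
{\sc Arora, S., and Safra, S.}
\newblock Probabilistic checking of proofs: a new characterization of NP.
\newblock {\em Journal of the ACM 45}, 1 (1998), 70--122.

\bibitem{barcelo}
{\sc Barcel\'o, P., Monet, M., P\'erez, J., and Subercaseaux, B.}
\newblock Model interpretability through the lens of computational complexity.
\newblock {\em Advances in Neural Information Processing Systems 33\/} (2020), 15487--15498.

\bibitem{blanc}
{\sc Blanc, G., Lange, J., Qiao, M., and Tan, L.-Y.}
\newblock Decision tree heuristics can fail, even in the smoothed setting.
\newblock arXiv:2107.00819 (2021).

\bibitem{chor}
{\sc Chor, B., Goldreich, O., H{\aa}stad, J., Friedman, J., Rudich, S., and Smolensky, R.}
\newblock The bit extraction problem or $t$-resilient functions.
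\newblock In {\em 26th Annual Symposium on Foundations of Computer Science\/} (1985), pp.~396--407.

\bibitem{elias}
{\sc Elias, P.}
\newblock Coding for two noisy channels.
\newblock In {\em Information Theory, Third London Symposium\/} (1955), pp.~61--76.

\bibitem{gt}
{\sc Guruswami, V., and Trevisan, L.}
\newblock The complexity of making unique choices: approximating 1-in-$k$ SAT.
\newblock In {\em Proceedings of APPROX--RANDOM\/} (2005), pp.~99--110.

\bibitem{koriche}
{\sc Koriche, F., Lagniez, J.-M., and Tran, C.}
\newblock Probabilistic linear explanations.
\newblock arXiv:2609.19077 (2026).

\bibitem{koz}
{\sc Kozachinskiy, A.}
\newblock Inapproximability of sufficient reasons for decision trees.
\newblock arXiv:2304.02781 (2023).

\bibitem{shih}
{\sc Shih, A., Choi, A., and Darwiche, A.}
\newblock A symbolic approach to explaining Bayesian network classifiers.
\newblock In {\em Proceedings of the 27th International Joint Conference on Artificial Intelligence\/} (2018), pp.~5103--5111.

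\bibitem{waldchen}
{\sc W\"aldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G.}
\newblock The computational complexity of understanding binary classifier decisions.
\newblock {\em Journal of Artificial Intelligence Research 70\/} (2021), 351--387.

\end{thebibliography}

\end{document}
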